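# An Approximation Dichotomy for the Minmax Regret Assignment Problem on Graph Classes Closed under Matching Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

In minmax regret optimization with interval costs, a solution that is optimal for the interval midpoints has at most twice the optimal regret. Chassein and Goerigk refined this to an instance-dependent guarantee $\lambda\le 2$, computed from two complementary scenarios, and asked whether the factor 2 can be beaten. For the assignment problem, we show how the answer depends on the graph.

First, every constant ratio below 2 is NP-hard to achieve on planar bipartite graphs of maximum degree 3 whose only cost intervals are $[0,0]$ and $[0,1]$. With general intervals, the instance-dependent guarantee is also optimal on these graphs for each rational value $\lambda\in(1,2]$, unless P = NP.

Second, we give a quasi-polynomial time approximation scheme for bipartite graphs of bounded perfect matching width. Such graphs may be dense and may have unbounded treewidth. The scheme rests on a short list of vectors that approximates an optimal dual solution under every cost perturbation of bounded total size.

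Together with a known structure theorem, these results classify all classes of bipartite graphs that are closed under matching minors. If the class omits some planar bipartite matching covered graph, every fixed ratio $1+\varepsilon$ is attainable in quasi-polynomial time. Otherwise no constant ratio below 2 is attainable in polynomial time, unless P = NP.

## 1 Introduction

The regret of a solution is the largest amount by which its cost can exceed the optimum, taken over all scenarios in an uncertainty set. Minimizing regret is one of the standard criteria of robust optimization; see [2, 17] for surveys. With interval costs it turns many easy problems into strongly NP-hard ones, among them the shortest path problem in acyclic graphs [6] and the assignment problem [1].

The best general guarantee is due to Kasperski and Zieliński [13]: the midpoint solution is a 2-approximation. Chassein and Goerigk [7] derived a lower bound on the optimal regret from a pair of complementary scenarios. It certifies a ratio $\lambda\le2$ for the instance at hand, and for assignments it can be computed by a minimum cost flow. They close by asking for an algorithm with a ratio below 2, or for inapproximability results. Bounds from arbitrary distributions over scenarios are studied in [10, 18].

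For the assignment problem, the strongest negative result we know of is recent. Kasperski and Zieliński [15] exclude ratios below $4/3$ on complete bipartite graphs, assuming the Unique Games Conjecture. On the positive side, Escoffier, Monnot and Spanjaard [8] give polynomial and pseudopolynomial algorithms for restricted instances, such as graphs of bounded treewidth and bounded degree. Pseudopolynomial algorithms can be turned into approximation schemes [14].

In this paper we prove the following.

1. **Planar graphs.** Every constant ratio below 2 is NP-hard on planar bipartite graphs of maximum degree 3 (Theorem 3.4). On such graphs it is even NP-hard to decide whether the optimal regret is close to the lower bound of [7] or close to the regret of the midpoint solution (Theorem 3.5).
2. **Graphs of small width.** Suppose we are given a balanced recursive splitting of a bipartite graph with $n$ vertices, such that every perfect matching has at most $k$ edges across each split. Then, for fixed $\varepsilon>0$, a $(1+\varepsilon)$-approximation can be computed in time $n^{O(k^2\log^3 n)}$ times a polynomial in the input length (Theorem 4.4).
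3. **Dichotomy.** Every class of bipartite graphs that is closed under matching minors falls under one of these two results (Theorem 5.2). This step uses a structure theorem of Giannopoulou, Kreutzer and Wiederrecht [9].

Planarity often makes approximation schemes possible. Here it is the source of the hardness. The reduction cannot work by locally replacing edge crossings, because perfect matching has no planarizing gadget [11]. Instead, we let single paths chosen by the decision maker cross wide bundles of paths used by the adversary. Wide cost intervals keep the decision maker out of the bundles. The adversary can leave a bundle, but only with a negligible part of its flow.

The approximation scheme uses two familiar ideas: dualizing the inner problem, as in the usual integer programming formulation (see [2]), and guessing approximate boundary information along a recursive dissection, in the spirit of Arora [3]. Its new ingredient is Lemma 4.3, which makes the guess short even when the boundary contains many vertices. The scheme is quasi-polynomial and of theoretical interest. We do not obtain a polynomial one.

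Section 2 fixes the notation. Section 3 proves the hardness results, and Section 4 develops the approximation scheme. Section 5 combines them, and Section 6 lists open questions.

## 2 Minmax Regret Assignment and Notation

Let $\mathcal X$ be a nonempty family of subsets of a finite set $E$, and let $\mathcal U=\prod_{e\in E}[\underline c_e,\overline c_e]$ with rational endpoints. We write $val(x,c)=\sum_{e\in x}c_e$ and $val^*(c)=\min_{y\in\mathcal X}val(y,c)$, and we set

$$Reg(x)=\max_{c\in\mathcal U}\big(val(x,c)-val^*(c)\big),\qquad OPT=\min_{x\in\mathcal X}Reg(x).$$

In the *assignment problem*, $\mathcal X$ is the set of perfect matchings of a bipartite graph $G=(V_1\cup V_2,E)$. In the *$k$-paths problem*, $\mathcal X$ consists of the unions of $k$ arc-disjoint $s$–$t$ paths in an acyclic digraph, which may have parallel arcs.

For $S\subseteq E$, the scenario $c^S$ takes the upper endpoints on $S$ and the lower endpoints elsewhere. The following facts are standard [2].

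**Lemma 2.1.** *For all $x,y\in\mathcal X$,*

$$Reg(x)=val(x,c^x)-val^*(c^x)\qquad\text{and}\qquad \|c^x-c^y\|_1\le Reg(x)+Reg(y).$$

*Proof.* The maximum of $val(x,c)-val(y,c)$ over $\mathcal U$ is $val(x\setminus y,\overline c)-val(y\setminus x,\underline c)$. It is attained at $c^x$ for every $y$, which gives the first claim. Adding the same expression with $x$ and $y$ exchanged gives the second. ∎

In particular, the regret of a given solution can be computed in polynomial time for both of our problems.

Let $\hat c=(\underline c+\overline c)/2$. A *midpoint solution* $x_{mid}$ minimizes $val(x,\hat c)$. The two-scenario lower bound is

$$LB^*=val(x_{mid},\hat c)-\tfrac12\min_{S\subseteq E}\big(val^*(c^S)+val^*(c^{E\setminus S})\big).$$

**Theorem 2.2** (Chassein and Goerigk [7]). $\ \tfrac12Reg(x_{mid})\le LB^*\le OPT$.

When $LB^*>0$, the instance-dependent guarantee is $\lambda=Reg(x_{mid})/LB^*$.

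A graph is *matching covered* if it is connected, has an edge, and each of its edges lies in a perfect matching.

**Observation 2.3.** *Deleting the edges that lie in no perfect matching changes no regret and leaves matching covered components. The quantities $Reg$, $OPT$ and $LB^*$ are additive over components.*

Our algorithm uses the following kind of decomposition.

**Definition 2.4.** A *$k$-splitting* of $G$ is a rooted binary tree of vertex sets. Its root is $V=V_1\cup V_2$ and its leaves are the singletons. Every set $A$ that is not a leaf is the disjoint union of its children $A'$ and $A''$, where

- $|A'|,|A''|\le\frac23|A|$, and
- every perfect matching of $G$ has at most $k$ edges between $A'$ and $A''$.

The definition does not restrict the number of edges of $G$ between $A'$ and $A''$.

## 3 A Tight Inapproximability Bound for Planar Graphs

### 3.1 Projection Games

A *projection game* consists of a bipartite graph $(U\cup W,F)$ without isolated vertices, label sets $\Sigma$ and $\Gamma$, and a map $\rho_f:\Sigma\to\Gamma$ for each $f\in F$. Labelings $\sigma:U\to\Sigma$ and $\tau:W\to\Gamma$ *satisfy* the edge $f=uw$ if $\rho_f(\sigma(u))=\tau(w)$. The *value* $\omega$ of the game is the largest fraction of edges that can be satisfied simultaneously.

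**Theorem 3.1** ([4, 5, 20]). *For every $\delta>0$ there are finite label sets for which it is NP-hard to distinguish games with $\omega=1$ from games with $\omega\le\delta$.*

Fix such a game, with $1/\delta$ an integer. Let $W=\{1,\dots,|W|\}$ and $\Gamma=\{1,\dots,\gamma\}$. By adding an unused label we may assume that $\gamma$ is even. We also use a dummy label $\bot\notin\Sigma$ that satisfies no edge. Set

$$N=|F|,\qquad L=|U|(|\Sigma|+1),\qquad M=L/\delta,\qquad T=NM.$$

Note that $|U|\le NL=\delta T$.

### 3.2 The Disjoint Paths Problem

We construct an instance of the $k$-paths problem with $k=T+|U|$, together with a drawing in the plane. There are three kinds of arcs:

- *free* arcs, with interval $[0,0]$;
- *red* arcs, with interval $[0,1]$;
- *expensive* arcs, with interval $[0,2T+1]$.

**Wires.** For each $u\in U$ there is a node $s_u$ and one free arc $(s,s_u)$. For each $a\in\Sigma\cup\{\bot\}$ there is a directed path from $s_u$ to $t$, called the *wire* $(u,a)$. The $L$ wires run horizontally from left to right, and wires with the same $u$ are adjacent. The wire $(u,\bot)$ begins with $M\deg(u)-1$ red arcs in series. All further inner nodes of the wires belong to the crossings described below.

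**Passes and lanes.** There are *hubs* $h_0=s,h_1,\dots,h_{|W|\gamma}=t$, placed from left to right. Hubs with even index lie above all wires, and hubs with odd index lie below them.

For $w\in W$ and $\tau\in\Gamma$, let $j=(w-1)\gamma+\tau$. The *pass* $(w,\tau)$ leads from $h_{j-1}$ to $h_j$. It consists of one *lane* $(f,\tau)$ for each edge $f$ incident with $w$. The lanes are drawn side by side in the order of their passes, to the right of the initial red arcs of the $\bot$-wires. Each lane crosses every wire once and has one node of its own between any two successive wires.

**Crossings.** Consider the crossing of the lane $(f,\tau)$ with the wire $(u,a)$. Let $o$ and $o'$ be the nodes of the lane just before and just after the wire; either may be a hub.

- The crossing is *active* if $f$ is incident with $u$, $a\ne\bot$ and $\rho_f(a)=\tau$. The wire then runs through nodes $\alpha_1,\beta_1,\dots,\alpha_M,\beta_M$. For each $i$, the arc $(\alpha_i,\beta_i)$ is red, and we add expensive arcs $(o,\alpha_i)$ and $(\beta_i,o')$.
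- Otherwise the crossing is a single node $v$ of the wire. We add $M$ parallel expensive arcs $(o,v)$ and $M$ parallel expensive arcs $(v,o')$.

Thus each lane can carry $M$ arc-disjoint paths between its hubs. Along a wire, a single arc leads into the first crossing, from each crossing to the next, and from the last crossing to $t$. We call these arcs *links*. Links and the arcs $(\beta_i,\alpha_{i+1})$ are free.

**Bypasses.** For each $w\in W$ there are $T$ parallel arcs from $h_{(w-1)\gamma}$ to $h_{w\gamma}$, called the *bypass* of $w$. Of these, $M\deg(w)$ are red and the others are free. Finally, there are $|U|$ expensive arcs from $s$ directly to $t$.

The digraph is acyclic. For a topological order, list $s$, the nodes $s_u$ and the initial parts of the wires. Then, pass by pass, list the lanes from left to right, each in its own direction, followed by the hub at which the pass ends.

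The digraph is also planar. In an active crossing, the arcs from $o$ lie on one side of the wire and the arcs to $o'$ on the other. Each hub is joined to a consecutive group of lanes. Since $\gamma$ is even, the bypasses join upper hubs and can be drawn above the lanes, with the direct arcs above them. The arcs $(s,s_u)$ run down the left margin, and the last links run up the right margin. At every node, the incoming arcs are consecutive in the cyclic order.

**Lemma 3.2.** *This instance satisfies*

$$(2-\omega)T-|U|\ \le\ OPT\ \le\ (2-\omega+2\delta)T.$$

*Its midpoint solution is unique, and $Reg(x_{mid})=2LB^*=2T-|U|$.*

*Proof.* A solution without expensive arcs must use all $k$ other arcs leaving $s$. It therefore consists of all bypass arcs and one wire $(u,\sigma(u))$ for each $u$, where $\sigma:U\to\Sigma\cup\{\bot\}$. We denote it by $x_\sigma$. All lower endpoints are zero, so comparison with any $x_\sigma$ shows that a solution containing an expensive arc has regret at least $2T+1$.

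A wire $(u,a)$ with $a\neq\bot$ has exactly $\deg(u)$ active crossings. The bypasses have $T$ red arcs in total. Hence

$$val(x_\sigma,\overline c)=2T-|\sigma^{-1}(\bot)|. \tag{1}$$

Fix $\sigma$ and put $c=c^{x_\sigma}$. In this scenario the red arcs of $x_\sigma$ cost 1 and all other arcs cost 0. Call a lane *blocked* if it has an active crossing with a wire of $x_\sigma$. The lane $(f,\tau)$ with $f=uw$ is blocked exactly when the labels $\sigma(u)$ and $\tau$ satisfy $f$, and it then has exactly one such crossing.

Let $n_w$ be the largest number of blocked lanes in a pass $(w,\tau)$, over all $\tau$. Then $\sum_w n_w$ is the largest number of edges satisfied by $\sigma$ together with a labeling of $W$. We claim that

$$M\sum_w n_w-2NL\ \le\ val^*(c)\ \le\ M\sum_w n_w. \tag{2}$$

For the upper bound, send $|U|$ paths along the direct arcs and route the other $T$ paths as follows. Each pass of $w$ has at least $\deg(w)-n_w$ unblocked lanes. So $M(\deg(w)-n_w)$ paths can travel from $h_{(w-1)\gamma}$ to $h_{w\gamma}$ through unblocked lanes at no cost. The remaining paths use the bypass of $w$ and need only $Mn_w$ of its red arcs.

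For the lower bound, fix $w$ and a pass of $w$ with $n_w$ blocked lanes, leading from $h_{j-1}$ to $h_j$. Let $Z$ consist of

- the hubs $h_0,\dots,h_{j-1}$, all wire nodes before the first lane, and all nodes of earlier passes, including their crossings;
- in each blocked lane of the chosen pass, all nodes that precede its blocking crossing, and the nodes $\alpha_1,\dots,\alpha_M$ of that crossing.

Then $s\in Z$ and $t\notin Z$. Let $E_w$ consist of the red arcs of the bypass of $w$ and the red arcs of these $n_w$ blocking crossings. Every arc in $E_w$ costs 1. The other arcs leaving $Z$ are

- the $|U|$ direct arcs;
- the $T-M\deg(w)$ free arcs of the bypass of $w$;
- the first $M$ arcs of each of the $\deg(w)-n_w$ unblocked lanes of the pass;
- some links that begin or end in a lane of the pass, at most $(\deg(w)+1)L\le2\deg(w)L$ in number.

These add up to at most $k-Mn_w+2\deg(w)L$ arcs. Every solution has at least $k$ arcs leaving $Z$, so it has at least $Mn_w-2\deg(w)L$ arcs in $E_w$. The sets $E_w$ are pairwise disjoint, and summing over $w$ proves (2).

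We have $\sum_wn_w\le\omega N$ for every $\sigma$, with equality for an optimal labeling. The bounds on $OPT$ now follow from (1), (2) and Lemma 2.1.

Since $\hat c=\overline c/2$, equation (1) shows that the unique midpoint solution is $x_\sigma$ with $\sigma\equiv\bot$. It blocks no lane, so its regret is $2T-|U|$. All costs are nonnegative, so $LB^*\le val(x_{mid},\hat c)=T-|U|/2$. Theorem 2.2 gives the reverse inequality. ∎

### 3.3 The Assignment Problem

We pass to matchings through the classical correspondence between node-disjoint paths and perfect matchings.

**Lemma 3.3.** *From an instance of the $k$-paths problem one can construct in polynomial time a bipartite graph $G$ of maximum degree 3 with the following properties.*

*(a) Each arc that lies on an $s$–$t$ path is represented by one edge of $G$. Restriction to these edges maps the perfect matchings of $G$ onto $\mathcal X$.*

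*(b) If the digraph has a plane drawing in which the incoming arcs at each node are consecutive, then $G$ is planar.*

*(c) A $(k+1)$-splitting of $G$ can be computed in polynomial time.*

*Proof.* Delete all nodes and arcs that lie on no $s$–$t$ path. Add $k$ *start nodes*, each with one arc to $s$, and $k$ *end nodes*, each with one arc from $t$.

Replace each original node with $i$ incoming and $o$ outgoing arcs by a grid with $i$ rows and $o$ columns. Rows are directed to the right and columns downwards. The incoming arcs enter the rows from the left, and the outgoing arcs leave the columns at the bottom. If a drawing is given, we follow its cyclic order.

Any $r$ rows can be joined to any $r$ columns by node-disjoint paths: the $j$-th lowest chosen row turns into the $j$-th chosen column from the left. Hence the members of $\mathcal X$ are exactly the sets of original arcs used by systems of $k$ node-disjoint paths from the start nodes to the end nodes.

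Now split each grid node $v$ into vertices $v^-$ and $v^+$, joined by an edge. A start node gives only a vertex $v^+$, and an end node only a vertex $v^-$. Each arc $(v,w)$ becomes the edge $v^+w^-$. The resulting graph $G$ is bipartite and has maximum degree 3.

A perfect matching either contains $v^-v^+$, or selects exactly one arc into $v$ and one arc out of $v$. Since the digraph is acyclic, the perfect matchings correspond to the path systems above. This proves (a). Under the assumption of (b), inserting the grids and splitting their nodes both preserve planarity.

For (c), order the nodes topologically and replace each grid node $v$ by $v^-,v^+$. Each of the $k$ paths leaves a given prefix of this order at most once, and at most one edge $v^-v^+$ leaves it. Repeatedly halving the order gives the splitting. ∎

We give each representing edge the interval of its arc, and all other edges the interval $[0,0]$. By (a), this preserves regrets, $OPT$ and $LB^*$, and midpoint solutions are mapped to midpoint solutions.

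**Theorem 3.4.** *For every $\varepsilon>0$, it is NP-hard to approximate the minmax regret assignment problem within a factor of $2-\varepsilon$. This holds on planar bipartite graphs of maximum degree 3 in which every cost interval is $[0,0]$ or $[0,1]$.*

*Proof.* In the instance of Section 3.2, replace each expensive arc by a path of $2T+1$ arcs with interval $[0,1]$. These arcs are always used together, so Lemma 3.2 remains valid. Then apply Lemma 3.3.

If $\omega=1$, then $OPT\le(1+2\delta)T$. If $\omega\le\delta$, then $OPT\ge(2-2\delta)T$. For small $\delta$ the ratio of these bounds exceeds $2-\varepsilon$, and the claim follows from Theorem 3.1. ∎

### 3.4 The Instance-Dependent Guarantee

Theorem 2.2 places $OPT$ between $LB^*$ and $\lambda\cdot LB^*=Reg(x_{mid})$. Whatever the value of $\lambda$, it is hard to tell the two ends of this range apart.

**Theorem 3.5.** *Fix a rational $\lambda\in(1,2]$ and $\varepsilon>0$ with $(1+\varepsilon)^2<\lambda$. Consider assignment instances on planar graphs of maximum degree 3 in which every midpoint solution has regret $\lambda\cdot LB^*>0$. Among these, it is NP-hard to distinguish*

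$$OPT\le(1+\varepsilon)LB^*\qquad\text{from}\qquad Reg(x_{mid})\le(1+\varepsilon)OPT.$$

*Proof.* Take the instance of Theorem 3.4. Put $R=2T-|U|$ and

$$\theta=\frac{(2-\lambda)R}{2(\lambda-1)}.$$

If $\theta>0$, add a component consisting of two vertices joined by three paths of length three. Each of its perfect matchings contains the first edge of exactly one path. Give these three edges the intervals $[\theta,\theta]$, $[0,3\theta]$ and $[0,3\theta]$, and give its other edges $[0,0]$.

The midpoint solution of this component uses the first path and has regret $\theta$. Letting $S$ consist of one of the two uncertain edges shows that $LB^*\ge\theta$. So the component has $LB^*=OPT=\theta$.

By Observation 2.3, the whole instance has $Reg(x_{mid})=R+\theta$ and $LB^*=R/2+\theta\ge T/2$. Their ratio is $\lambda$. By Lemma 3.2, $\omega=1$ implies $OPT-LB^*\le3\delta T$, and $\omega\le\delta$ implies $Reg(x_{mid})-OPT\le\delta T$. It remains to choose $\delta\le\varepsilon/6$. ∎

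Consequently, unless P = NP, every polynomial-time lower bound is at most $(1+\varepsilon)LB^*$ on some of these instances whose midpoint solution is in fact a $(1+\varepsilon)$-approximation.

## 4 An Approximation Scheme for Graphs of Small Width

By Lemma 2.1, the worst-case scenario of an optimal solution lies within $\ell_1$-distance $2Reg(x_{mid})$ of the known scenario $c^{x_{mid}}$. The difference may be spread over very many edges, so we cannot guess it. We show that its effect on the dual variables can be guessed approximately.

Running times in this section omit a factor polynomial in the input length.

### 4.1 Approximating Perturbed Distances

Let $H$ be a digraph with $n\geq 2$ nodes and arc lengths $\ell\ge0$. For a function $\pi$ on the nodes and an arc $a=(u,v)$, write $\Delta_a=\pi(v)-\pi(u)$.

**Definition 4.1.** A function $\pi\le0$ is *$\mu$-regular* if there are arc masses $m_a\ge0$ of total at most $\mu$ such that

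(R1) $\Delta_a\le\ell_a+m_a$ for every arc $a$, and

(R2) every node can be reached from a node with $\pi=0$ along arcs that satisfy $\Delta_a\ge\ell_a-m_a$.

By (R2), such a function takes its values in $[-\mu,0]$.

**Lemma 4.2.** *Given $H$, $\ell$, $\mu>0$ and an integer $q\ge1$, one can compute a list of functions in time $(nq)^{O(q^2)}$ with the following property. For every $\mu$-regular $\pi$, some member $g$ satisfies*

$$\pi-\mu/q\ \le\ g\ \le\ \pi+3\mu/q.$$

*Proof.* Put $\eta=\mu/q$. A *record* is a node set $K$ together with values $\kappa:K\to\{0,-\eta,\dots,-q\eta\}$. A *$K$-path* is a directed path whose first node, and no other node, lies in $K$. A record determines a function $g$ by $g=\kappa$ on $K$ and

$$g(v)=\min\Big(\{0\}\cup\{\kappa(u)+\ell(P): P\text{ is a }K\text{-path from }u\text{ to }v\}\Big)\qquad(v\notin K).$$

Ties between paths are resolved by a fixed rule.

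Fix $\pi$ and its masses. We construct a record with a short description, maintaining the invariant

$$\pi\le\kappa\le\pi+2\eta\quad\text{on }K. \tag{3}$$

*The upper bound on $g$.* Choose a spanning forest of arcs as in (R2), directed away from roots with $\pi=0$. Assign the mass of each forest arc to its head. Call a directed path in the forest *heavy* if its nodes have total mass greater than $\eta$. A path may consist of a single node.

Start with $K=\emptyset$. While some heavy path avoids $K$, choose one whose first node is deepest, and add that node to $K$. The chosen paths are disjoint, because a later path that met an earlier one would contain the first node of the earlier one. So fewer than $q$ nodes are added. On these nodes, let $\kappa$ be $\pi$ rounded up to a multiple of $\eta$.

For this record, and for every extension of it satisfying (3), we have $g\le\pi+3\eta$. This is clear on $K$. For $v\notin K$, go up the forest from $v$ to the first node $u$ that is in $K$ or is a root. The arcs of the path $P$ from $u$ to $v$ have mass at most $\eta$, so

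$$\pi(v)\ge\pi(u)+\ell(P)-\eta.$$

If $u\in K$, this gives $g(v)\le\kappa(u)+\ell(P)\le\pi(v)+3\eta$. Otherwise $\pi(u)=0$, and $g(v)\le0\le\pi(v)+\eta$.

*The lower bound on $g$.* Suppose that $g(v)<\pi(v)-\eta$ for some $v$. Then $v\notin K$ and $g(v)<0$. So $g(v)=\kappa(u)+\ell(P)$ for a $K$-path $P$ from some $u$ to $v$, and $P$ is determined by $v$ and the current record. By (R1) and (3),

$$\pi(v)\le\pi(u)+\ell(P)+m(P)\le g(v)+m(P).$$

Hence $m(P)>\eta$.

We add the nodes of $P$ to $K$ and define their values as follows. Since $\ell(P)=g(v)-\kappa(u)\le\mu$, condition (R1) shows that the increases of $\pi$ along $P$ sum to at most $2\mu$. The decreases then sum to at most $3\mu$, so the total variation is at most $5q\eta$.

Cut the new nodes of $P$ greedily into maximal segments on which the values of $\pi$ differ by at most $\eta$. Each segment except the last, together with the next node, accounts for variation greater than $\eta$. So there are at most $5q$ segments. On each segment, let $\kappa$ be the maximum of $\pi$, rounded up to a multiple of $\eta$. This preserves (3).

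We repeat this step as long as possible. The head of each arc of $P$ enters $K$ in the step that uses $P$, so different steps use disjoint sets of arcs. Each path has mass greater than $\eta$, so there are fewer than $q$ steps. At the end, $g\ge\pi-\eta$.

*The list.* The final record is described by the initial nodes and their values and, for each step, the node $v$, the segment boundaries and the segment values. This amounts to $O(q^2)$ items, each a node or one of $q+1$ values. Decoding a description needs only $H$, $\ell$ and $\eta$. We decode all descriptions of this length and discard the malformed ones. ∎

### 4.2 Approximating Optimal Dual Solutions

Let $G=(V_1\cup V_2,E)$ have $n$ vertices. For $A\subseteq V$, let $E[A]$ be the set of edges inside $A$. Given edge costs $c$ and vertex bounds $b$, define

$$D(A,c,b)=\max\Big\{\sum_{v\in A}p_v:\ p_u+p_v\le c_{uv}\ \ (uv\in E[A]),\quad p_v\le b_v\ \ (v\in A)\Big\}.$$

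By linear programming duality and total unimodularity, this is the minimum cost of a matching in $E[A]$ when each uncovered vertex $v\in A$ is charged $b_v$.

**Lemma 4.3.** *Given $A$, $c$, $b$, $\mu>0$ and an integer $q\ge1$, one can compute a list of vectors $b'\le b$ in time $(nq)^{O(q^2)}$ with the following property. For every $z\in\mathbb R^{E[A]}$ with $\|z\|_1\le\mu$, there are an optimal solution $p$ of $D(A,c+z,b)$ and a member $b'$ such that*

$$p\ \le\ b'\ \le\ p+32\mu/q.$$

*Proof.* We write the matching problem as a flow problem without capacities. Direct the edges from $V_1$ to $V_2$. Add a node $r$, arcs $(u,r)$ of cost $b_u$ for $u\in A\cap V_1$, and arcs $(r,v)$ of cost $b_v$ for $v\in A\cap V_2$. Each vertex of $A\cap V_1$ supplies one unit, each vertex of $A\cap V_2$ demands one unit, and $r$ balances the difference. Integral flows take only the values 0 and 1, so we regard them as arc sets. Extend $z$ by zero to the new arcs.

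Compute an integral optimal flow $y^0$ and an optimal dual solution $p^0$ for the costs $c$. Let $\ell_a\ge0$ be the slack of $p^0$ in the constraint belonging to the arc $a$. Then $\ell_a=0$ on $y^0$. Let $H$ consist of all arcs, with lengths $\ell$, and the reverses of the arcs in $y^0$, with length 0. This digraph does not depend on $z$.

For a function $\pi$ on $A\cup\{r\}$, define $p(\pi)$ by

$$p_u=p^0_u-\pi(u)+\pi(r)\quad(u\in A\cap V_1),\qquad p_v=p^0_v+\pi(v)-\pi(r)\quad(v\in A\cap V_2).$$

This vector is feasible for $D(A,c+z,b)$ exactly when $\Delta_a\le\ell_a+z_a$ for every arc $a$ of the flow problem.

Now fix $z$ and an integral optimal flow $y$ for $c+z$. Its residual network contains each arc $a$ with length $\ell_a+z_a$, and the reverse of each $a\in y$ with the opposite length. It has no negative cycle. Let $\pi(v)\le0$ be the minimum length of a path in this network that ends in $v$, where the path may start anywhere. Then

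$$\Delta_a\le\ell_a+z_a\ \text{ for all }a,\qquad\text{with equality for }a\in y. \tag{4}$$

By complementary slackness, $p=p(\pi)$ is optimal. We show that $\pi$ is $4\mu$-regular in $H$.

Set $m_a=|z_a|$ for $a\notin y^0$. For $a\in y^0$, give both $a$ and its reverse the mass $m_a=|\Delta_a|$. Then (R1) follows from (4).

To bound the total mass, note that $y$ and $y^0$ have the same supplies and demands. Therefore

$$\sum_{a\in y^0}\Delta_a=\sum_{a\in y}\Delta_a=\sum_{a\in y}(\ell_a+z_a)\ge\sum_{a\in y}z_a.$$

It follows that $\sum_{a\in y^0}(z_a-\Delta_a)\le\mu$. By (4), each term of this sum is nonnegative, so $|\Delta_a|\le|z_a|+(z_a-\Delta_a)$ on $y^0$. The original arcs thus have mass at most $2\mu$, and all arcs of $H$ have mass at most $4\mu$.

For (R2), call an arc of $H$ *good* if it satisfies the inequality in (R2). The arcs of $y^0$ and their reverses are good. So is every other original arc for which (4) holds with equality.

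A path attaining $\pi(v)$ starts at a node with $\pi=0$. It uses original arcs with equality in (4) and reverses of arcs in $y$. All of these are good arcs of $H$, except the reverses of arcs $a\in y\setminus y^0$. Since $y-y^0$ is a circulation, such an arc $a$ lies on a directed cycle made of arcs in $y\setminus y^0$ and reverses of arcs in $y^0\setminus y$. All arcs of this cycle are good, and the rest of the cycle can replace the reverse of $a$. This proves (R2).

Apply Lemma 4.2 to $H$ with $4\mu$ in place of $\mu$. For each listed function $g$, output the componentwise minimum

$$b'=\min\{b,\ p(g)+16\mu/q\}.$$

For some $g$, all values of $g-\pi$ lie in $[-4\mu/q,\,12\mu/q]$, and hence $\|p(g)-p\|_\infty\le16\mu/q$. Since $p\le b$, the corresponding $b'$ is as required. ∎

### 4.3 The Algorithm

Suppose that a $k$-splitting of $G$ is given, where $1\le k\le n$. Its depth $d$ is $O(\log n)$. Adding a constant to all costs changes no regret, so we may assume that all endpoints lie in some interval $[0,C]$. Let $R=Reg(x_{mid})$. If $R=0$, we return $x_{mid}$. Otherwise put

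$$q=\lceil128k(2d+1)/\varepsilon\rceil.$$

Let $\mathcal L(A,b)$ be the union of the lists of Lemma 4.3 for $c=c^{x_{mid}}$ and $\mu\in\{R/n,2R/n,\dots,2R\}$.

The procedure below builds a matching together with an almost feasible dual solution for its worst-case scenario. The argument $Y\subseteq A$ holds the vertices that are already matched.

**Solve$(A,b,Y)$**

1. If $A=\{v\}$, return $-b_v$ if $v\in Y$, and $\infty$ otherwise.
2. Let $A',A''$ be the children of $A$. For each $b'\in\mathcal L(A,b)$ and each matching $J$ of at most $k$ edges between $A'\setminus Y$ and $A''\setminus Y$, do the following.
   - Let $t\ge0$ be the least number such that $b'_u+b'_v\le c^J_{uv}+t$ for all edges $uv$ between $A'$ and $A''$.
   - With $Y'=Y\cup V(J)$, compute
   $$val(J,\overline c)+kt+\mathrm{Solve}(A',b',Y'\cap A')+\mathrm{Solve}(A'',b',Y'\cap A'').$$
3. Return the least value found, together with the choices that attain it.

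The initial call is Solve$(V,b^0,\emptyset)$ with $b^0_v=nC$ for all $v$. Let $\Phi$ be its value.

**Theorem 4.4.** *Let an assignment instance with $n$ vertices, a $k$-splitting of its graph and $\varepsilon\in(0,1]$ be given. Then a perfect matching $x$ with $Reg(x)\le(1+\varepsilon)OPT$ can be computed in time*

$$(n/\varepsilon)^{O(k^2\varepsilon^{-2}\log^3n)}.$$

*Proof.* *The value bounds the regret.* Consider any choices that give a finite value. Write $J_A$ and $t_A$ for the choices at the set $A$, and $p_v$ for the bound $b_v$ at the leaf $\{v\}$. The union $x$ of the sets $J_A$ is a perfect matching.

Each edge $uv$ runs between the children of exactly one set $A$, and it belongs to $x$ exactly when it belongs to $J_A$. The bounds never increase along the recursion, so

$$p_u+p_v\le c^x_{uv}+t_A.$$

Sum this over the edges of a perfect matching that is optimal for $c^x$. Each $t_A$ occurs at most $k$ times, which gives

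$$\sum_vp_v\le val^*(c^x)+k\sum_At_A.$$

By Lemma 2.1,

$$Reg(x)\le val(x,\overline c)+k\sum_At_A-\sum_vp_v.$$

The right-hand side is the value of the choices. So if $\Phi$ is finite, the matching returned has regret at most $\Phi$.

*The value is close to $OPT$.* Let $x^*$ be optimal, and put $c^*=c^{x^*}$ and $z=c^*-c^{x_{mid}}$. By Lemma 2.1, $\|z\|_1\le2R$.

For each set $A$ that is not a leaf, let $\mu_A$ be the least positive multiple of $R/n$ that is at least $\sum_{e\in E[A]}|z_e|$. There are $n-1$ such sets, and sets of equal depth are disjoint. Therefore

$$\sum_A\mu_A\le(2d+1)R. \tag{5}$$

Let $Y_A$ be the set of vertices in $A$ that $x^*$ matches to vertices outside $A$. We show by induction that, for every $b$,

$$\mathrm{Solve}(A,b,Y_A)\ \le\ val(x^*\cap E[A],\overline c)-D(A,c^*,b)+\frac{64k}{q}\sum_{B\subseteq A}\mu_B, \tag{6}$$

where $B$ ranges over the sets of the splitting that are not leaves.

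At a leaf, both sides equal $-b_v$. Otherwise, Lemma 4.3 gives an optimal solution $p$ of $D(A,c^*,b)$ and a vector $b'\in\mathcal L(A,b)$ with $p\le b'\le p+32\mu_A/q$. Choose this $b'$, and let $J$ consist of the edges of $x^*$ between $A'$ and $A''$. There are at most $k$ of them, and the two recursive calls receive $Y_{A'}$ and $Y_{A''}$.

On the edges between $A'$ and $A''$ we have $c^J=c^*$, so the feasibility of $p$ gives $t\le64\mu_A/q$. The restrictions of $p$ to the children are feasible for the bounds $b'$, so

$$D(A',c^*,b')+D(A'',c^*,b')\ge D(A,c^*,b).$$

The induction hypothesis for $A'$ and $A''$ now gives (6).

At the root, a matching that leaves a vertex uncovered is charged at least $nC\ge val^*(c^*)$. Hence $D(V,c^*,b^0)=val^*(c^*)$. By (5), (6) and Theorem 2.2,

$$\Phi\le OPT+\frac{64k(2d+1)}{q}R\le OPT+\frac\varepsilon2R\le(1+\varepsilon)OPT.$$

*Running time.* Each call makes $n^{O(k)}(nq)^{O(q^2)}$ recursive calls. The depth is $O(\log n)$, and $q=O(k\log n/\varepsilon)$. This gives the stated bound on the number of calls.

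If we choose basic dual solutions $p^0$ in Lemma 4.3, then all numbers are integer combinations of the interval endpoints and $R/(nq)$. Their magnitude grows by at most a polynomial factor per level, so their encoding length stays polynomial. ∎

Lemma 3.3 transfers the result to paths.

**Corollary 4.5.** *The minmax regret $k$-paths problem in an acyclic digraph with $m$ arcs can be approximated within $1+\varepsilon$ in time $(m/\varepsilon)^{O(k^2\varepsilon^{-2}\log^3m)}$.*

For fixed $\varepsilon$, this is quasi-polynomial whenever $k$ is polylogarithmic in $m$. For unrestricted $k$, Lemma 3.2 and Theorem 3.1 show that every constant ratio below 2 is NP-hard, even in planar acyclic digraphs.

## 5 The Dichotomy for Classes Closed under Matching Minors

A subgraph $G'$ of $G$ is *conformal* if both $G'$ and $G-V(G')$ have perfect matchings. *Bicontracting* a vertex of degree two means contracting both of its edges and removing duplicate edges. A *matching minor* of $G$ is a graph obtained from a conformal subgraph by bicontractions. The bipartite graphs with perfect matchings in any minor-closed class are closed under matching minors.

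A *perfect matching decomposition* of $G$ is a tree whose inner nodes have degree three and whose leaves are the vertices of $G$. Each tree edge defines a cut of $G$. The *width* of the decomposition is the largest number of edges that a perfect matching has in one of these cuts. The least possible width is the *perfect matching width* of $G$, introduced by Norine [19].

We use the following statement. It combines the excluded planar matching minor theorem of [9] with the polynomial-time construction of decompositions of approximately minimum width for graphs of bounded width. These results build on [12] and on the directed grid theorem [16].

**Theorem 5.1** (Giannopoulou, Kreutzer and Wiederrecht [9]). *For every planar bipartite matching covered graph $H$ there is a number $k$ with the following property. Every bipartite matching covered graph without $H$ as a matching minor has a perfect matching decomposition of width at most $k$, and such a decomposition can be computed in polynomial time.*

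A decomposition of width $k$ yields a $k$-splitting. Indeed, for any set $A$ of at least two leaves, some tree edge divides $A$ into two parts of size at most $\frac23|A|$. All edges of $G$ between these parts lie in the cut of that tree edge. We can now state the classification.

**Theorem 5.2.** *Let $\mathcal C$ be a class of bipartite graphs with perfect matchings that is closed under matching minors. Consider the minmax regret assignment problem with interval costs on the graphs in $\mathcal C$.*

*(i) If $\mathcal C$ omits some planar bipartite matching covered graph, then for every fixed $\varepsilon>0$ a $(1+\varepsilon)$-approximation can be computed in time $n^{O(\log^3n)}$ times a polynomial in the input length.*

*(ii) Otherwise, approximation within $2-\varepsilon$ is NP-hard for every $\varepsilon>0$.*

*Proof.* For (i), split the instance into matching covered components as in Observation 2.3. These are conformal subgraphs, so they belong to $\mathcal C$ and do not have the omitted graph as a matching minor. Theorem 5.1 gives each of them a $k$-splitting, with $k$ depending only on $\mathcal C$. Apply Theorem 4.4 to each component.

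For (ii), split an instance from Theorem 3.4 in the same way. Its components are planar, bipartite and matching covered, so they belong to $\mathcal C$. Approximating each of them within $2-\varepsilon$ would approximate the whole instance within $2-\varepsilon$. ∎

Thus, unless NP has quasi-polynomial time algorithms, a constant ratio below 2 is attainable on $\mathcal C$ in quasi-polynomial time exactly in case (i).

In that case the midpoint solution can also be assessed almost exactly. If $x$ is the output of the scheme, then $Reg(x)/(1+\varepsilon)$ is a lower bound on $OPT$. The guarantee that it certifies for $x_{mid}$ is within a factor $1+\varepsilon$ of the true ratio.

## 6 Conclusions and Further Research

On bipartite graph classes closed under matching minors, the minmax regret assignment problem behaves in one of two ways. If the class omits a planar bipartite matching covered graph, the optimal regret can be approximated to any fixed precision in quasi-polynomial time. Otherwise the factor 2 of the midpoint solution is the best constant attainable in polynomial time, unless P = NP. On planar graphs, the same holds for each rational value of the guarantee of Chassein and Goerigk.

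The main remaining question is whether the scheme can be made polynomial for fixed $k$ and $\varepsilon$. A fully polynomial scheme would imply P = NP. Indeed, by Lemma 3.3, graphs with a 2-splitting already capture the strongly NP-hard minmax regret shortest path problem in acyclic graphs [6].

It would also be interesting to find similar classifications for minimum $s$–$t$ cuts and for perfect matchings in nonbipartite graphs. Their dual solutions are not node potentials, so Lemma 4.3 does not apply to them as it stands.
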